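# From low-rank resistance masks to generalized hexagons: equivariant biconnectivity in sub-quadratic time

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Luo, Wang and He (2023) showed that graph Transformers with resistance distances recognize cut vertices and cut edges. They asked whether an equivariant graph neural network can do so in $o(n^2)$ time. We give a positive answer for sparse graphs. On a connected graph with $n$ vertices and $m$ edges, our network finds all cut vertices, cut edges and blocks in time $\tilde O(m^{4/3}n^{1/3})$, which is $\tilde O(n^{5/3})$ when $m=O(n)$. Every layer is equivariant and no node identifiers are used. The network pools short cycles until the long-range part of the resistance matrix has low numerical rank, and then reads its diagonal. We also prove that diagonal read-out cannot be removed from our list of layers. Without it, networks of unlimited depth and width need size $\Omega(n^2)$ on graphs with $O(n^{6/5})$ edges, where ours runs in time $\tilde O(n^{29/15})$.

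## 1. Introduction & Related Work

Graph neural networks (GNNs) owe their scalability to message passing, whose cost per layer is linear in the size of the graph. The same mechanism limits what they can see. Zhang et al. (2023) proved that message passing and many of its extensions cannot recognize cut vertices or cut edges, although depth-first search finds both in linear time.

Three kinds of remedies are known: (1) *distance-based Transformers* (Zhang et al., 2023), which process all $n^2$ pairs of vertices; (2) *subgraph GNNs* (Bevilacqua et al., 2022), which process $n$ marked copies of the graph; and (3) *random node features* (Abboud et al., 2021) and sketched resistance embeddings (Velingker et al., 2023), which are cheap but give hidden states that are equivariant only in distribution. Cut vertices have also been used to make higher-order networks cheaper (arXiv:2612.15180), which is the converse task.

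Zhang et al. closed their paper with the following open problem: *can biconnectivity be solved in $o(n^2)$ time by an equivariant GNN?*

We know of no earlier answer in either direction. The problem is meaningful only relative to a stock of general-purpose layers, since a "layer" that runs depth-first search and returns the answer is itself equivariant. We therefore fix seven layer types that abstract common architectures (Sec. 2).

Our results are the following:

1. We build an equivariant network that solves biconnectivity in time $\tilde O(m^{4/3}n^{1/3})$ (Sec. 3). This is polynomially below $n^2$ whenever $m=O(n^{5/4-\varepsilon})$.
2. We show that the six layer types that do not read the diagonal of a mask need quadratic size at a density inside this range (Sec. 4).
3. We give further bounds for graphs with $O(n)$ edges (Sec. 5).

The upper bound uses non-backtracking walks as in Alon et al. (2002), short-cycle removal in the spirit of Chu et al. (2018), and the link between local spreading and the number of small eigenvalues (Arora et al., 2010). Running a subgraph GNN on a few selected vertices was proposed by Bevilacqua et al. (2024). The lower bound extends the covering argument of Angluin (1980) to networks that build new structure. All proofs are in the Appendix.

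## 2. Preliminaries

The input $G$ is a connected simple graph without features. The notation $\tilde O$ hides factors polylogarithmic in $n$.

A *workspace* is a finite set of *tokens* with a reflexive, symmetric set of ordered pairs, called *arcs*. Each arc carries a feature, and the feature of a token $x$ is that of $(x,x)$. Initially the tokens are the vertices, and the off-diagonal arcs are the edges. A set of tokens or arcs is *selected* if it is defined by a predicate on features.

An *arc matrix* has a function of the feature at each arc and zeros elsewhere. A *mask* is any matrix obtained from arc matrices by sums, products and scalar functions applied in the sense of functional calculus. Examples are the heat kernel, the PageRank matrix and the Laplacian pseudo-inverse.

**Definition 2.1 (equivariant network).** A network applies layers of the following types.

- **Pass.** Replace the feature of each arc $(x,y)$ by a function of the features of $(x,y)$ and $(y,x)$ and of the multisets of features on the arcs leaving $x$ and $y$.
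- **Multiply.** Multiply a vector of real token features by a mask.
- **Compose.** Given selected arc sets $E_1,E_2$, add the arc $(x,z)$ and its reverse whenever $(x,y)\in E_1$ and $(y,z)\in E_2$ for some $y$. Record on $(x,z)$ the multiset of feature pairs of these two-step paths.
- **Lift.** Compose, and also add one token for each such pair $(x,z)$, with arcs to $x$, $z$ and all the middle tokens $y$.
- **Pool.** Add one token for each connected component of a selected set of arcs, with arcs to its members.
- **Drop.** Delete selected tokens or arcs.
- **Encode.** Append to each token its diagonal entry of a mask.

New tokens and arcs are marked with their roles. The choice of the next layer may depend arbitrarily on the multisets of token features seen so far. The *size* of a run is the largest number of arcs in its workspace. Its *time* is the number of arithmetic operations needed to evaluate the layers, and is at least its size. Stored tokens that a layer does not read cost no time.

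Each layer commutes with relabelling the vertices. Pass gives message passing, global read-outs and attention without positional encodings. Compose and Lift give multi-hop rewiring and tokens for paths, tuples and subgraphs. Masked linear attention reduces to mask–vector products (Choromanski et al., 2022, Lemma 3.1), so it is covered by Multiply. Encode gives return probabilities, edge resistances and diagonals of eigenprojectors. Lift and Pool are sparse analogues of the operations of Deep Weisfeiler Leman (Grohe et al., 2021).

We also need multigraphs, which we view as topological spaces. The *branches* at a vertex $v$ are the classes of half-edges at $v$ that lie in the same component after the point $v$ is removed. A cut vertex is a vertex with at least two branches. In $G$, two edges at $v$ belong to the same block exactly when they belong to the same branch. Once branches and cut edges are known, Pool therefore produces the blocks, the 2-edge-connected components and the corresponding trees.

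## 3. Cut vertices show up in a low-rank mask

**Theorem 3.1 (sub-quadratic equivariant biconnectivity).** There is a network that finds the cut edges and the branches at all vertices of every connected graph. It uses one Encode layer and can be evaluated, with high probability, in time $\tilde O(m^{4/3}n^{1/3})$.

The network itself is deterministic. Randomness enters only in the numerical routine that evaluates Encode to inverse-polynomial precision, as it does in standard eigensolvers.

We use the parameters
$$\ell=1+\lceil\log_2 n\rceil,\quad \tau=\lceil 512\,\ell^2\ln n\rceil,\quad K=\lceil (mn)^{1/3}\rceil,\quad \sigma=\max(n/K,\,4\tau).$$
We assume that $n$ is large enough for $\sigma\le n$ and $K\ge 9$.

### 3.1 Diagonals from fast products

The obvious way to obtain the diagonal of an $N\times N$ mask takes $N$ products. Low numerical rank makes it cheaper.

**Lemma 3.2 (Diagonal Lemma).** Let $0\preceq\mathbf R\preceq\mathbf I$ be an $N\times N$ matrix with at most $k$ eigenvalues above $\delta$, where $N^{-O(1)}\le\delta\le1$. Suppose that $\mathbf R\mathbf x$ can be computed in time $T$ with error $N^{-c}\|\mathbf x\|$, for a large enough constant $c$. Then, with probability $1-O(1/k)$, all diagonal entries of $\mathbf R$ can be computed to additive error $O(N\delta)$ in time $\tilde O(k(T+N)+k^{5/2})$.

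The method is a regularized Nyström approximation (compare Dereziński et al., 2025). Low-rank approximation was used for diagonal estimation by Baston & Nakatsukasa (2022).

### 3.2 Pooling short cycles away

The network maintains a connected multigraph $H$, initially $G$. Vertices created along the way are called *hubs*. To *solve* $H$ is to find its cut edges and the branches at its non-hub vertices.

The *cost* of a path is the product of $\deg(v)-1$ over its interior vertices. A path is *light* if its interior vertices have degree at least 3 and its cost is at most $\sigma$. A light path has at most $\ell$ edges.

Suppose that distinct vertices $a,b$ are joined by at least two light paths, and that no third vertex lies on all light $a$–$b$ paths. We then call the union of these paths a *bundle*. Two bundles are *linked* if they share an edge or a hub. A *cluster* is the union of the bundles in one component of this relation.

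There are three reduction rules, each with a set of target vertices.

- **Rule 1** targets leaves and vertices with a loop. It deletes all leaves, their edges, and all loops.
- **Rule 2** targets vertices of degree 2. It replaces each maximal chain through such vertices by one edge.
- **Rule 3** targets vertices in bundles. For each cluster it deletes the edges, merges the hubs (if any) into one new hub, and joins the new hub by one edge to each non-hub vertex of the cluster.

Let $X$ be the set of all targets and $Y=V(H)\setminus X$.

**Lemma 3.3 (Pooling Lemma).** While $|X|>K$ and $H$ is not a cycle, apply the first rule with more than $K/3$ targets. Then:

1. There are at most $12m\ell/K$ rounds, each implemented by layers in time $\tilde O(m\sigma)$.
2. $H$ always has at most $m$ edges and a vertex cover of size at most $n$.
3. A solution of the graph after a round gives a solution of the graph before it, in time $\tilde O(m)$.

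### 3.3 The resistance tail

Let $\mathbf B$ be the signed edge–vertex incidence matrix of $H$, with zero rows for loops, and let $\mathbf L=\mathbf B^\top\mathbf B$. Let $\mathbf M$ be diagonal, with entries $1/\deg(v)$ on $Y$ and $0$ on $X$. Define
$$\boldsymbol\Pi=\mathbf B\mathbf L^{+}\mathbf B^\top,\qquad \boldsymbol\Delta=\mathbf B\mathbf M\mathbf B^\top,\qquad \mathbf W=\mathbf I-\boldsymbol\Delta/2,\qquad \mathbf R=\boldsymbol\Pi\,\mathbf W^{\tau}.$$
We call $\mathbf R$ the *resistance tail*. Its diagonal does not depend on the orientation of the edges.

The entry $\boldsymbol\Pi_{ee}$ is the resistance distance between the ends of $e$, and
$$\boldsymbol\Pi-\mathbf R=\tfrac12\,\mathbf B\sum_{t<\tau}(\mathbf I-\mathbf M\mathbf L/2)^t\,\mathbf M\mathbf B^\top .$$
Here $\mathbf I-\mathbf M\mathbf L/2$ is the lazy random walk absorbed at $X$. Thus $\mathbf R_{ee}$ is the difference of two familiar encodings: resistance distance (Zhang et al., 2023) and a combination of landing probabilities (Li et al., 2020). We never compute either one, because their difference has low rank and still detects cut vertices.

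**Lemma 3.4 (the tail has low rank).** We have $0\preceq\mathbf R\preceq\mathbf I$. If $H$ has a vertex cover of size at most $n$, then $\mathbf R$ has at most $|X|+16n/\sigma$ eigenvalues above $n^{-8}$.

**Lemma 3.5 (cut vertices have heavy tails).** Every cut vertex $v\in Y$ satisfies $\sum_{e\ni v}\mathbf R_{ee}\ge 1/16$.

Lemma 3.4 bounds the trace of $\mathbf R$, so only $O(K)$ vertices can have heavy tails. This is few enough to test each of them in its own copy of the graph.

> **Algorithm 1: Equivariant biconnectivity**
>
> 1. Reduce $G$ to $H$ as in Lemma 3.3, storing the intermediate graphs.
> 2. If $H$ is a cycle, set $U=\emptyset$. Otherwise Encode the diagonal of $\mathbf R$ and set $U=X\cup\{v:\sum_{e\ni v}\mathbf R_{ee}\ge 1/32\}$.
> 3. For every $u\in U$, take a copy of $H$, remove the point $u$ and Pool the components. This gives the branches at $u$. Give every other vertex a single branch.
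> 4. Declare an edge to be a cut edge if one of its half-edges is a branch by itself.
> 5. Carry the solution back through the stored graphs to $G$.

## 4. Mask–vector products alone are not enough

**Theorem 4.1 (quadratic lower bound).** For infinitely many $n$ there are connected regular graphs $G_1,G_2$ with $n$ vertices and $O(n^{6/5})$ edges such that:

- $G_1$ is biconnected, while $G_2$ has a cut edge and cut vertices;
- every network without Encode whose size on $G_1$ is below $n^2/24$ produces the same multiset of token features on both graphs.

The same holds for cubic graphs with $\Omega(n^{5/3})$ in place of $n^2/24$.

No restriction is placed on depth, width, precision or the cost of Multiply. The theorem follows from two lemmas.

**Lemma 4.2 (hiding a cut edge).** Let $d\ge3$ be odd, and suppose there is a connected $d$-regular bipartite simple graph with $h$ vertices and girth $g$. Then there are two connected, non-bipartite, $d$-regular graphs with $6(h-1)$ vertices and girth at least $g$. One is biconnected and the other has a cut edge.

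**Lemma 4.3 (Unfolding Lemma).** Let $G_1,G_2$ be connected, non-bipartite, $d$-regular graphs with $n$ vertices and girth at least $g$, where $d,g\ge3$. Put $\rho=\lceil g/2\rceil-1$. A network without Encode whose size on $G_1$ is below $n(d-1)^\rho$ produces the same multiset of token features on both graphs.

*Sketch of the proof:* Both runs are quotients of one structure on the infinite $d$-regular tree. An arc long enough to detect a cycle has so many symmetric copies that it exceeds the size bound. Pooling does not help, because every pooled token is either attached to one place in the tree or is global.

## 5. Further results & open questions

On cubic graphs, Theorem 3.1 only matches the bound of Theorem 4.1. A smaller $K$ trades time for size and goes below it.

**Corollary 5.1.** For $m=O(n)$, Algorithm 1 with $K=\lceil\sqrt n\rceil$ has size $\tilde O(n^{3/2})$.

Most architectures do not pool. For them the lower bound is almost quadratic even with linearly many edges.

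**Theorem 5.2.** A network without Encode and Pool that decides whether a graph has a cut vertex needs size $\Omega(n^2/\log n)$ on some connected graphs with at most $3n$ edges, for infinitely many $n$.

We make no sub-quadratic claim for $m\ge n^{5/4}$. Our network is recurrent, with depth $\tilde O(n^{1/3})$ when $m=O(n)$, and we do not study whether it can be learned. This leaves the following question:

*Can the layers of Definition 2.1 solve biconnectivity in time $m^{1+o(1)}$, or in sub-quadratic time with polylogarithmic depth?*

## 6. Conclusion

Equivariant networks can solve biconnectivity on sparse graphs without processing all pairs of vertices. After short cycles are pooled, the part of the resistance distance that signals a cut vertex has low rank, so its diagonal is cheap. Some such read-out is necessary: multiplying features by masks cannot replace it, even with lifting and pooling.

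## A. Appendix

### A.1 Proof of Lemma 3.2

Pad $\mathbf R$ with zeros so that $N$ is a power of two. Let $\mathcal U$ be the span of its top $k$ eigenvectors.

We use the following result of Tropp (2011). A subsampled randomized Hadamard matrix $\boldsymbol\Omega\in\mathbb R^{N\times s}$ with $s=O((k+\log N)\log k)$ satisfies $\|\boldsymbol\Omega^\top\mathbf y\|\ge\|\mathbf y\|/3$ for all $\mathbf y\in\mathcal U$, with probability $1-O(1/k)$. Its norm is at most $\sqrt N$, and both $\boldsymbol\Omega$ and $\boldsymbol\Omega^\top$ can be applied in time $\tilde O(N)$. If $s>N$, take $\boldsymbol\Omega=\mathbf I$.

Put $\eta=2N\delta$ and
$$\mathbf Z=\mathbf R^{1/2}\boldsymbol\Omega,\qquad \mathbf C=(\boldsymbol\Omega^\top\mathbf R\boldsymbol\Omega+\eta\mathbf I)^{-1},\qquad \widehat{\mathbf R}=\mathbf R\boldsymbol\Omega\,\mathbf C\,\boldsymbol\Omega^\top\mathbf R .$$
For any $\mathbf x$, write $\mathbf R^{1/2}\mathbf x=\mathbf y_1+\mathbf y_2$ with $\mathbf y_1\in\mathcal U$ and $\|\mathbf y_2\|\le\sqrt\delta\|\mathbf x\|$. Then
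$$\|\mathbf R^{1/2}\mathbf x\|\le 3\|\boldsymbol\Omega^\top\mathbf y_1\|+\|\mathbf y_2\|\le 3\|\mathbf Z^\top\mathbf x\|+4\sqrt{N\delta}\,\|\mathbf x\|.$$
Squaring gives $\mathbf R\preceq18(\mathbf Z\mathbf Z^\top+\eta\mathbf I)$. Hence
$$0\preceq\mathbf R-\widehat{\mathbf R}=\eta\,\mathbf R^{1/2}(\mathbf Z\mathbf Z^\top+\eta\mathbf I)^{-1}\mathbf R^{1/2}\preceq 18\eta\,\mathbf I .$$

It remains to compute the diagonal of $\widehat{\mathbf R}$. We form $\mathbf R\boldsymbol\Omega$ and $\boldsymbol\Omega^\top(\mathbf R\boldsymbol\Omega)$ column by column. We obtain $\mathbf C$ in time $O(s^{5/2})$ by fast matrix multiplication (Coppersmith & Winograd, 1990). We then form $\mathbf R(\boldsymbol\Omega\mathbf C)$, again column by column. The diagonal entries are the inner products of corresponding rows of $\mathbf R\boldsymbol\Omega$ and $\mathbf R\boldsymbol\Omega\mathbf C$.

All these matrices have norm $N^{O(1)}$. For large $c$, the errors in the products therefore change the result by at most $\delta$. ∎

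### A.2 Proof of Lemma 3.3

**Bundles and clusters.** Consider a bundle with ends $a,b$, and remove a vertex $v$. If $v\notin\{a,b\}$, some path of the bundle still joins $a$ to $b$, and every remaining point reaches $a$ or $b$ along its own path. If $v=a$, every remaining point reaches $b$, and symmetrically for $v=b$. So a bundle has no cut vertex. It is not a single edge, so it has no cut edge either.

Linked bundles share a hub or an interior point of an edge. A cluster therefore has no cut edge, and it stays connected when a non-hub vertex is removed. Distinct clusters share no edge and no hub, so Rule 3 can be analysed one cluster at a time.

**Part 3.** A rule is applied only when $H$ has more than 9 vertices and is not a cycle.

For Rule 1, a deleted pendant edge is a cut edge and a deleted loop is not. Each forms a separate branch at the vertex where it was attached. A leaf has one branch. Everything else is unchanged.

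Rule 2 is a homeomorphism. The edges of a chain are cut edges exactly when the new edge is one, and in exactly that case its interior vertices have two branches.

For Rule 3, let $Z$ be a cluster. Let $p$ be a non-hub vertex, or an interior point of an edge outside $Z$. Both $Z\setminus\{p\}$ and the new star with $p$ removed are connected, and the rest of the graph is attached to them by the same half-edges. So the components after removing $p$ correspond to each other. Thus edges outside clusters keep their status, and edges inside clusters are not cut edges. At a non-hub vertex, the half-edges of $Z$ join the branch of the star edge.

**Part 2.** Write $\beta=|E|-|V|+1$ for the dimension of the cycle space of a connected multigraph. Rules 1 and 2 increase neither $|E|$ nor $\beta$.

Suppose a cluster $Z$ has $h$ hubs and $o$ other vertices. Rule 3 changes the number of edges by $o-|E(Z)|\le0$ and the number of vertices by $1-h$. It therefore lowers $\beta(H)$ by exactly $\beta(Z)$.

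Let $\Phi$ be the number of non-hub vertices plus the number of edges with both ends at hubs. Initially $\Phi=n$. Rules 1 and 3 do not increase $\Phi$. If Rule 2 creates an edge between hubs, then the replaced chain contained a non-hub vertex or an edge between hubs. So $\Phi\le n$ always. The non-hub vertices, together with one end of each edge between hubs, form a vertex cover.

**Part 1, number of rounds.** We claim that $|E(Z)|\le2\ell\beta(Z)$ for each cluster. Build $Z$ bundle by bundle, and each bundle path by path, keeping the union connected. Suppose a bundle brings a new edge and raises $\beta$ by $t$. Then $t\ge1$, since the new edge lies on a cycle. After the first path of the bundle, both of its ends are present, so each later path that brings a new edge raises $\beta$. The bundle thus brings at most $(1+t)\ell\le2t\ell$ edges, which proves the claim.

Since $|V(Z)|\le|E(Z)|$, a round of Rule 3 lowers $\beta$ by at least $K/(6\ell)$. A round of Rule 1 or 2 removes at least $K/3$ edges. Initially $|E|+\beta\le2m$, so there are at most $12m\ell/K$ rounds.

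**Part 1, implementation.** Fix a first directed edge and a length. The non-backtracking random walk follows each light path with these data with probability at least $1/\sigma$. There are therefore at most $2m\sigma\ell$ light paths in total.

We store vertices, edges and half-edges as tokens, each half-edge pointing to its vertex and its edge. Compose follows pointers. Equality of two pointers of a token is visible, because they are then the same arc. One Lift can *pair* tokens that point to a common token, or *group* tokens by a pair of tokens to which they point. By sorting, these layers take time nearly linear in the number of two-step paths.

Each light path is a token pointing to its vertices and edges. Consider a path of cost $c$ ending at $u$. If $\deg(u)\ge3$ and $c(\deg(u)-1)\le\sigma$, we pair it with the half-edges at $u$ and drop the extensions that repeat a vertex. The same probability argument bounds the number of these pairs by $O(m\sigma\ell)$.

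Next we group the paths by their ends. We count the paths in each group, and those through each vertex, which identifies the bundles. Pool gives the clusters and the chains, and grouping by cluster and vertex gives the star edges. The total time is $\tilde O(m\sigma)$. For Part 3, branches are tokens to which their half-edges point, and the updates take $O(1)$ layers of linear size. ∎

### A.3 Proofs of Lemmas 3.4 and 3.5

**A stopped walk.** Let $v\in Y$, and let $J$ be a set of $j\ge1$ edges at $v$. Leave $v$ along a uniformly random edge of $J$. Suppose the walk arrives at $u$, and the product of $\deg-1$ over its interior vertices so far is $c$. Stop if $u\in X$ or $c(\deg(u)-1)>\sigma$. Otherwise continue along one of the other $\deg(u)-1$ edges, chosen uniformly. The walk takes at most $\ell$ steps, and only its last vertex can lie in $X$.

The walk never repeats a vertex. A first repetition would close a cycle inside $Y$, and this cycle is not a loop. Its first edge and its remainder would be internally disjoint light paths with the same ends. They would lie in a bundle, which is impossible in $Y$.

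Moreover, for each $u\in Y$ at most one initial segment of a trajectory ends at $u$. Two such segments would diverge and then meet again for a first time, giving two internally disjoint light paths inside $Y$.

Let $\nu$ be the distribution of the last vertex. If the walk can stop at $u\in Y$, then $\nu(u)=1/(jc)\le\deg(u)/(j\sigma)$. Hence
$$\sum_{u\in Y}\frac{\nu(u)^2}{\deg(u)}\le\frac1{j\sigma}.\tag{1}$$

Let $\mathbf f\in\mathbb R^{E(H)}$ be the expected signed indicator of the traversed edges. A directed edge can be traversed only at one step $t$, after one initial segment. This has probability at most $2^{-(t-1)}/j$. The probabilities at each step sum to at most 1, so
$$\|\mathbf f\|^2\le 2/j,\qquad \mathbf B^\top\mathbf f=\nu-\mathbf 1_v.\tag{2}$$

**Proof of Lemma 3.4.** For functions $\psi$ vanishing on $X$, put $\|\psi\|_D^2=\sum_v\deg(v)\psi(v)^2$ and $\mathcal E(\psi)=\|\mathbf B\psi\|^2$. The nonzero eigenvalues of $\boldsymbol\Delta$ are those of $\mathbf M^{1/2}\mathbf L\mathbf M^{1/2}$. They are thus the nonzero eigenvalues of the form $\mathcal E$ with respect to $\|\cdot\|_D$, and they are at most 2.

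The matrix $\boldsymbol\Pi$ is the orthogonal projection onto the range of $\mathbf B$, which contains the range of $\boldsymbol\Delta$. So $\boldsymbol\Pi$ commutes with $\mathbf W$, and $0\preceq\mathbf R\preceq\mathbf I$.

The map $\mathbf B^\top$ is injective on the range of $\mathbf B$, and it sends the kernel of $\boldsymbol\Delta$ to vectors supported on $X$. Within the range of $\mathbf B$, this kernel therefore has dimension at most $|X|$.

Put $\lambda=1/(32\ell^2)$. Since $(1-\lambda/2)^\tau\le n^{-8}$, it suffices to show that $\mathcal E$ has at most $16n/\sigma$ eigenvalues in $[0,\lambda]$.

For $v\in Y$, run the walk with $J$ equal to all edges at $v$. Let $(\mathbf N\psi)(v)$ be the expected value of $\psi$ at the last vertex, and set $\mathbf N\psi=0$ on $X$.

Give the walk from $v$ the weight $\deg(v)$. At every step, each directed edge then carries total weight at most 1. This is clear at the first step. At later steps, an edge leaving $u$ receives at most a $1/(\deg(u)-1)$ share from each of $\deg(u)-1$ incoming edges. Write $\psi(v)-(\mathbf N\psi)(v)$ as an expected sum of at most $\ell$ increments. Cauchy–Schwarz gives
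$$\|\psi-\mathbf N\psi\|_D^2\le2\ell^2\,\mathcal E(\psi).\tag{3}$$

Let $C$ be the vertex cover, and let $\|\cdot\|_C$ be $\|\cdot\|_D$ with the sum restricted to $C$. Each edge at a vertex $v\notin C$ leads to some $u\in C$, and $\psi(v)^2\le2\psi(u)^2+2(\psi(v)-\psi(u))^2$. Summing over these edges gives
$$\|\psi\|_D^2\le3\|\psi\|_C^2+2\mathcal E(\psi).\tag{4}$$

Let $\psi_1,\dots,\psi_r$ be orthonormal eigenfunctions with eigenvalues at most $\lambda$. By (4), $\|\psi_i\|_C\ge1/2$. By (3), it follows that $\|\mathbf N\psi_i\|_C\ge1/4$. On the other hand, Bessel's inequality and (1) give $\sum_i(\mathbf N\psi_i)(v)^2\le1/(\sigma\deg(v))$ for every $v\in Y$. Therefore
$$\frac r{16}\le\sum_i\|\mathbf N\psi_i\|_C^2\le\frac{|C|}\sigma\le\frac n\sigma.\qquad∎$$

**Proof of Lemma 3.5.** There is no loop at $v$, so $H-v$ is disconnected. Let $S$ be a component of $H-v$ that receives the fewest edges from $v$. Let $J$ be these edges and $J'$ the other edges at $v$, so that $j=|J|\le|J'|$. The vector $\mathbf y=\mathbf B\mathbf 1_S$ is supported on $J$, has $\|\mathbf y\|^2=j$, and satisfies $\boldsymbol\Pi\mathbf y=\mathbf y$.

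Let $(\nu,\mathbf f)$ and $(\nu',\mathbf f')$ belong to the walks started in $J$ and $J'$. Neither walk returns to $v$, so the first stays in $S$ and the second avoids $S$. In particular, the two pairs have disjoint supports. For $\mathbf F=\mathbf f-\mathbf f'$ we have $\mathbf B^\top\mathbf F=\nu-\nu'$, and (1) and (2) give
$$\langle\mathbf F,\mathbf y\rangle=\nu(S)-\nu'(S)=1,\qquad\|\mathbf F\|^2\le\frac4j,\qquad\langle\mathbf F,\boldsymbol\Delta\mathbf F\rangle\le\frac2{j\sigma}.$$

Since $(\mathbf I-\mathbf W^\tau)^2\preceq\mathbf I-\mathbf W^\tau\preceq\tau\boldsymbol\Delta/2$ and $\sigma\ge4\tau$, we get $\|\mathbf F-\mathbf W^\tau\mathbf F\|^2\le1/(4j)$. Hence
$$\langle\mathbf F,\mathbf W^\tau\mathbf y\rangle=1-\langle\mathbf F-\mathbf W^\tau\mathbf F,\mathbf y\rangle\ge\tfrac12,$$
and so $\|\mathbf W^\tau\mathbf y\|^2\ge j/16$. Finally,
$$j\sum_{e\in J}\mathbf R_{ee}\ \ge\ \langle\mathbf y,\mathbf R\mathbf y\rangle=\langle\mathbf y,\mathbf W^\tau\mathbf y\rangle\ \ge\ \|\mathbf W^\tau\mathbf y\|^2\ \ge\ \frac j{16}.$$
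The first inequality bounds the norm of a positive semidefinite principal submatrix by its trace. ∎

### A.4 Proofs of Theorem 3.1 and Corollary 5.1

For bounded $n$, skip Steps 1 and 2 and take $U=V(G)$. Assume now that $n$ is large.

By Lemma 3.5, $U$ contains all cut vertices of $H$, so Step 3 finds the correct branches. An edge is a cut edge exactly when one of its half-edges is a branch by itself, so Step 4 is correct. Step 5 is correct by Lemma 3.3.

Steps 1 and 5 take time $\tilde O(m^2\sigma/K)=\tilde O(m^2n/K^2)$.

In Step 2, no orientation has to be chosen. Use one row of $\mathbf B/\sqrt2$ for each half-edge, oriented away from its vertex. This gives a mask with diagonal entries $\mathbf R_{ee}/2$.

A product with $\mathbf R$ takes $\tau$ sparse products and one Laplacian solve. The solver of Spielman & Teng (2014) computes $\mathbf L^+\mathbf b$ with relative error $\varepsilon$ in the $\mathbf L$-norm in expected time $\tilde O(m\log(1/\varepsilon))$. It therefore computes $\boldsymbol\Pi\mathbf x$ with error at most $\varepsilon\|\mathbf x\|$.

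By Lemma 3.4, we may apply Lemma 3.2 with $N=m$ (after padding), $k=17K$ and $\delta=n^{-8}$. The time is $\tilde O(mK+K^{5/2})=\tilde O(mK)$, since $K=O(m^{2/3})$. Medians of $O(\log n)$ repetitions make the failure probability polynomially small.

Each sum $\sum_{e\ni v}\mathbf R_{ee}$ is then known to within $O(n^{-4})$. So rounding never removes a cut vertex from $U$, and never changes the output. Every selected vertex outside $X$ has true sum at least $1/64$, and $\operatorname{tr}\mathbf R\le17K+1$. Hence $|U|=O(K)$.

In Step 3 we pool $H$ into one token and use it to pair $U$ with the half-edges. We group these pairs by $(u,\text{vertex})$ and by $(u,\text{edge})$, drop the tokens $(u,u)$, and pool. This takes time $\tilde O(mK)$.

The total is $\tilde O(m^2n/K^2+mK)=\tilde O(m^{4/3}n^{1/3})$.

Correctness does not depend on the particular value of $K$. If path tokens are dropped after each round, the size is $\tilde O(m\sigma+m^2/K+mK)$, where the middle term accounts for the stored graphs. This gives the corollary. ∎

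### A.5 Proof of Lemma 4.2

Let $F$ be the given graph. Counting edges from both sides of the bipartition shows that each component of $F-v$ receives a multiple of $d$ edges from $v$. So $F$ has no cut vertex.

Fix a vertex $x$. Call $F-x$ a *gadget*, and call the $d$ neighbours of $x$ its *ports*. A gadget is connected. Every path in it between distinct ports has even length, at least $g-2$.

Put $s=(d-1)/2$, and consider two $d$-regular multigraphs on six nodes:

1. two triangles with all edge multiplicities $s$, joined by a perfect matching;
2. two triangles with multiplicities $s,s,s+1$, joined by one edge between their two nodes of degree $2s$.

Replace each node by a gadget, attaching one edge to each port. This gives connected $d$-regular graphs $G_1,G_2$ with $6(h-1)$ vertices.

A cycle not contained in one gadget contains at least two port-to-port paths, so both graphs have girth at least $g$. Going around a triangle gives an odd cycle. The joining edge of $G_2$ is a cut edge.

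Now delete a vertex $v$ from a gadget of $G_1$. The other five gadgets remain connected to each other. Every component of $F-x-v$ contains a port, because $F-v$ is connected. So $G_1-v$ is connected. ∎

### A.6 Proof of Lemma 4.3

Let $\mathbb T$ be the $d$-regular tree and $A$ its automorphism group. Let $A^+$ be the subgroup of index two that preserves each side of the bipartition. A *point* is a vertex or the midpoint of an edge.

Each $G_i$ is the quotient of $\mathbb T$ by a deck group $\Gamma_i\subset A$, whose non-identity elements move every point by at least $g$. Since $G_i$ is not bipartite, $\Gamma_i\not\subset A^+$. We write $\Gamma$ for either group.

Call a subgroup of $A$ *open* if it contains the pointwise stabilizer of a finite set. The next fact is known (see Caprace & De Medts, 2011), and we include a proof.

**Claim.** An open subgroup $O$ either fixes a point or contains $A^+$.

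*Proof.* Let $O$ contain the pointwise stabilizer of the finite set $S$. That stabilizer fixes no end of $\mathbb T$, since $d\ge3$. A group of tree automorphisms that fixes no point and no end contains a translation along a line (Tits, 1970). So suppose that $O$ contains a translation $t$.

Let $e$ be an edge of its line, and let $D$ be either half-tree determined by $e$. Some power of $t$ moves $D$ off $S$. Conjugating by it shows that $O$ contains all automorphisms supported on $D$. Hence $O$ contains the pointwise stabilizer of $e$.

The stabilizers of two consecutive edges generate the stabilizer of their common vertex, because two distinct point stabilizers generate the symmetric group on $d\ge3$ letters. The stabilizers of two adjacent vertices generate $A^+$. ∎

**Unfoldings.** An *unfolding* is a possibly infinite workspace on which $A$ acts, preserving arcs and features, with open stabilizers and finitely many orbits of tokens. Each token is either *global*, meaning fixed by $A$, or *local*. Local tokens come with an equivariant *anchor* map to points, with finite fibres.

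The unfolding is *short* if the anchors of adjacent local tokens are always at distance less than $g/2$. Its *quotient* has the $\Gamma$-orbits as tokens and the images of arcs as arcs. We need three facts.

**(F1)** *An $A$-orbit has the same number of tokens in both quotients.* For a global token this number is 1. For a local orbit it is the size of an anchor fibre times $n$ or $nd/2$, since $\Gamma$ acts freely on points.

**(F2)** *If the unfolding is not short, each quotient has at least $n(d-1)^\rho$ arcs.* Take an arc whose anchors $p,p'$ are at distance at least $g/2$. All pairs of points of the same types and at the same distance also occur as anchors of arcs. There are at least $n$ choices of $p$ modulo $\Gamma$.

Fix $p$. Let $c$ be the vertex between $p$ and $p'$ at distance $\rho$ from $p'$, or at distance $\rho-\frac12$ if $p'$ is a midpoint. Varying the path beyond $c$ gives $(d-1)^\rho$ choices of $p'$. Their mutual distances are at most $2\rho<g$, so they are distinct modulo $\Gamma$.

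**(F3)** *In a short unfolding, the neighbours of a local token map bijectively onto the neighbours of its image.* Surjectivity follows from invariance. Two local neighbours in one $\Gamma$-orbit have anchors at distance less than $g$, so they are equal. In particular, each arc of the quotient comes from a single $\Gamma$-orbit of arcs, and features descend to the quotient.

We prove by induction that, after each layer, the two workspaces are the quotients of one short unfolding. Initially this unfolding is $\mathbb T$. By (F1) the multisets of token features agree, so both runs choose the same next layer.

*Pass and Drop.* At a local token, the multiset of outgoing features equals that in the unfolding, by (F3). A global token is adjacent to all or none of each orbit, with a constant feature, so by (F1) its multiset is the same in both runs. The new features are therefore constant on $A$-orbits and equal in the two runs, and we copy them to the unfolding. Drop deletes an invariant set.

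*Multiply.* For the same reason, an arc matrix preserves the space of vectors that are constant on $A$-orbits, and acts on it identically in both runs. Sums, products and functional calculus commute with restriction to an invariant subspace. So the same is true of every mask.

*Compose.* Add the new arcs in the unfolding. Two-step paths in a quotient lift, so these arcs project onto the new arcs of each run. By (F2), which does not involve features, and the size bound, the result is short. In particular, no selected two-step path joins two local tokens through a global one, since it would join two entire orbits.

We compare the recorded multisets on a new arc $(x,z)$. If $x$ is local, selected two-step paths from its image lift uniquely to paths from $x$. This follows from (F3) when the middle token is local, and otherwise the last two tokens are both global. By (F3) for the enlarged unfolding, the paths ending at the image of $z$ lift to paths ending at $z$. So both runs record the multiset found in the unfolding. The case of local $z$ is symmetric. If both are global, the middle tokens form whole orbits and (F1) applies.

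*Lift.* After composing, add a token for each pair $(x,z)$. Its stabilizer is an intersection of two open subgroups, hence open. It is global if $x$ and $z$ are. Otherwise give it the anchor of its first local member. The fibres are finite, because local tokens have finitely many neighbours. By (F3) and the lifting just described, the new tokens and arcs project onto those of each run. By (F2) the result is short, so the role marks descend as well.

*Pool.* Add a token for each component in the unfolding. Paths lift, so the $\Gamma$-orbits of components are exactly the components in the quotient. The stabilizer of a component contains the stabilizer of any member, so it is open and the Claim applies.

If the stabilizer fixes a point, anchor the component there and extend equivariantly over its orbit. The fibres are finite, because an open subgroup of a point stabilizer has finite index in it.

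If the stabilizer contains $A^+$, the orbit has at most two elements. Both groups $\Gamma_i$ are transitive on it, since $\Gamma_i\not\subset A^+$. We replace the orbit by one global token, which changes neither quotient.

By (F2), the result is again short. This completes the induction, and (F1) gives the lemma. ∎

### A.7 Proof of Theorem 4.1

For every prime power $q$, the incidence graph of a generalized hexagon of order $q$ is connected, bipartite and $(q+1)$-regular. It has girth 12 and $h=2(1+q+\dots+q^5)\le4q^5$ vertices (Benson, 1966).

Take $q$ to be a power of two and apply Lemma 4.2. The resulting graphs have $q^5\le n\le24q^5$ and $O(n^{6/5})$ edges. The ends of the cut edge of $G_2$ are cut vertices. Lemma 4.3 applies with $\rho=5$, and $nq^5\ge n^2/24$.

For the cubic case, Weiss (1984) gives infinitely many connected bipartite cubic graphs with girth at least $\frac43\log_2h-O(1)$. For them, $n2^\rho=\Omega(n^{5/3})$. ∎

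### A.8 Proof of Theorem 5.2

We use the Praeger–Xu graphs. Fix $k\ge2$. Replace $\mathbb T$ by the graph with vertices $(c,i,s)$, where $c\in\{0,1\}$, $i\in\mathbb Z$, and $s$ assigns bits to the positions $i,\dots,i+k-1$. Join $(c,i,s)$ to $(c,i+1,s')$ when $s$ and $s'$ agree on their common positions. This graph consists of two connected 4-regular strips. Add one global vertex adjacent to all the others.

Let $A$ be generated by the shift of positions, the swap of the strips, and flips of any set of bit positions in either strip. Let $\Gamma_2$ be generated by the shift by $2k$, and $\Gamma_1$ by this shift followed by the swap.

Both quotients have $n=4k2^k+1$ vertices and $3(n-1)$ edges. The first is biconnected. In the second, the global vertex is a cut vertex.

Anchor local tokens at strip vertices. Call an unfolding short if the anchors of adjacent local tokens lie in the same strip and satisfy $|i-i'|<k$. The three facts carry over:

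- (F1) holds because both groups act freely on strip vertices, with $n-1$ orbits.
- (F2) holds with the bound $(n-1)2^k$. If a pair of anchors violates shortness, bit flips fix the first anchor and move the second to $2^k$ vertices that are distinct modulo $\Gamma$.
- (F3) holds because the anchors of two neighbours of a local token differ in position by less than $2k$.

The induction in A.6 uses only these facts for the layers other than Pool. A network that separates the two graphs therefore has size at least $(n-1)2^k=\Omega(n^2/\log n)$. ∎
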